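\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}
\newcommand{\bR}{\mathbf R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}

\title{Universal Autobidding Dynamics\\ in a Single Auction with Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autobidders with return-over-spend constraints are known to simulate linear dynamical systems exactly, and systems with uncoupled nonlinearities approximately. These constructions encode the system in a network of items. We show that no network is needed. Every polynomial dynamical system in $d$ variables is simulated exactly, on any ball, by $d+2$ autobidders in a second price auction with one item, independent values and no reserve price. The simulation attracts nearby orbits. For $d\ge2$ the number $d+2$ is optimal, even among markets with many items and correlated values. In particular, five bidders with independent values for one item can reproduce the Lorenz attractor, and twenty can simulate a universal Turing machine.
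\end{abstract}

\section{Introduction}

Much of the bidding in online advertising is now delegated to software. An advertiser states how much value she wants per dollar spent. An autobidder then scales her bids up while this return-over-spend (ROS) target is exceeded, and down while it is missed. The autobidders react to one another through the auction, so the market is a dynamical system, and one would like to know how complicated that system can be.

\citet{PPSSZ} formulated these dynamics as a differential equation. Their main theorem says that any solution of a linear system on a finite time interval can be simulated by autobidders. \citet{AGPS} went on to simulate systems of the form $\dot x_i=(Ax)_i+g_i(x_i)$, which include Chua's circuit, with an arbitrarily small error in the vector field. They left open the case of coupled nonlinearities, and asked whether the Lorenz system can be simulated even approximately.

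\paragraph{Market Structure} Both constructions give each term of the simulated system its own items, which only selected bidders value. This suggests that the complexity comes from the wiring of the market, and might disappear in the textbook setting of one item and independent private values. Independence is the essential restriction here. With correlated values, one item can stand for $k$ items: choose one of them uniformly and multiply its values by $k$. With independent values the whole market consists of one univariate distribution per bidder, and no interaction can be confined to a chosen pair of bidders by giving them an item of their own.

\paragraph{Methodology} We work with the expected highest bid, with and without each bidder. These functions determine the dynamics. We first design them algebraically, and then find independent distributions that produce them.

\paragraph{Our Results and Techniques} Theorem~\ref{thm:main} shows that $d+2$ bidders with independent values for one item simulate any polynomial system in $d$ variables. The simulation is exact, uses an affine change of variables, and holds for all orbits in a prescribed ball for as long as they stay there. It also attracts nearby orbits. In comparison, the construction of \citet{PPSSZ} handles linear systems and, as written, uses $8d+2$ bidders and many items. Theorem~\ref{thm:lower} shows that for $d\ge2$ no second price market without reserves can achieve this with fewer bidders. Section~\ref{sec:chaos} gives the consequences for chaos and computation, including a positive answer to the question about the Lorenz system.

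The main tool is Lemma~\ref{lem:nonlinear}. The mixed derivatives of expected highest bids obey certain sign conditions. The lemma shows that Laurent polynomials which satisfy these conditions strictly are realized locally, up to linear terms, by \emph{independent} values. It is proved by creating near-ties among one set of bidders at a time, from large sets to small ones. Independence forces unwanted near-ties among subsets, and later steps cancel these exactly.

The distributions we construct are smooth but have many modes and gaps, and the simulation occupies a small region of multiplier space. We make no claim about regular or identical distributions.

\subsection{Other Related Work}

\paragraph{Convergence of Pacing Dynamics} For budget-constrained bidders, \citet{BG} prove convergence under a strong monotonicity assumption, and \citet{AK} under a diagonal dominance assumption. The latter paper splits the Jacobian of spending into a price matrix and a graph Laplacian. Equation~\eqref{eq:jac} below is the corresponding splitting for ROS bidders.

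\paragraph{Other Topics} Placing arbitrary dynamics on an attracting set where the coordinates have constant sum is an idea of \citet{Smale}, who used it for competing species. Auxiliary bidders with constant multipliers, and price setting as a source of linear terms, come from \citet{PPSSZ}. The alternating signs of the mixed derivatives of an expected maximum are familiar from the Williams--Daly--Zachary theorem on random utility \citep{McFadden}, which allows correlated shocks.

\section{Setting: Single-Item ROS Systems}

\paragraph{Auction} A \emph{market} has $n$ bidders and finitely many items. The values $v_{ij}\ge0$ are random with finite means, and are normalized so that all ROS targets equal one. Bidder $i$ has a multiplier $m_i>0$ and bids $m_iv_{ij}$. Each item is sold by a second price auction with uniform tie-breaking and no reserve.

\paragraph{Autobidding Dynamics} Let $V_i(m)$ be the expected value that bidder $i$ wins, and let $U_i(m)$ be $V_i(m)$ minus her expected payment. The \emph{ROS system} of \citet{PPSSZ} is
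\[
\frac{dm_i}{dt}=U_i(m)\qquad\text{for all }i.
\]
Multiplying all values by a positive constant multiplies $U$ by that constant.

\paragraph{Independent Values} An \emph{IPV market} has one item and independent values $v_i$, each with a $C^\infty$ density of compact support in $(0,\infty)$. In such a market ties have probability zero and $U$ is smooth.

\section{Basics of Expected Highest Bids}

The \emph{envelope} of a market is the tuple $\bW=(W,(W_i)_i)$, where
\[
W(m)=\E\sum_j\max_k m_kv_{kj},\qquad W_i(m)=\E\sum_j\max_{k\ne i}m_kv_{kj}.
\]
These functions are convex and homogeneous of degree one. The vector $V(m)$ is a subgradient of $W$ at $m$, so $V=\nabla W$ wherever $W$ is differentiable. As usual in a Vickrey auction, the winner's bid minus her payment is her marginal contribution to the highest bid. The expected payment of $i$ is therefore $m_iV_i-(W-W_i)$, and
\begin{equation}\label{eq:U}
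U_i=W-(m_i-1)V_i-W_i.
\end{equation}

We will work near $m=\one/\eta$ for a small $\eta>0$, in the coordinates $y=\eta m$. A \emph{family} is a tuple $\bY=(Y,(Y_i)_i)$ of smooth functions near $\one$, homogeneous of degree one, with $Y_i$ independent of $y_i$. Its \emph{field} is
\[
X_i[\bY]=K_iY-Y_i,\qquad\text{where }K_i=1-(y_i-\eta)\partial_i.
\]
By \eqref{eq:U} and homogeneity, the ROS system of an IPV market is $\dot y=X[\bW](y)$.

For a set $S$ of bidders write $\partial_S=\prod_{k\in S}\partial_k$ and $\sigma_S(Y)=(-1)^{|S|-1}\partial_SY(\one)$. A family is \emph{admissible} if, for all $S$ with $|S|\ge2$,
\begin{equation}\label{eq:adm}
\sigma_S(Y)>0\qquad\text{and}\qquad\sigma_S(Y_i)>\sigma_S(Y)\quad\text{for all }i\notin S.
\end{equation}
Envelopes of IPV markets satisfy the weak inequalities (see \eqref{eq:Delta}). Informally, $\sigma_S(W)$ measures near-ties of $S$ for first place, and $\sigma_S(W_i)-\sigma_S(W)$ measures near-ties of $S$ for second place behind $i$.

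\section{Simulating Polynomial Dynamical Systems}\label{sec:main}

Let $\Omega\subset\R^d$ be an open ball. A market \emph{simulates} $\dot x=f(x)$ on $\Omega$ if there is an injective affine map $h:\R^d\to\R^n$, with linear part $h'$, such that $h(\Omega)\subset(0,\infty)^n$ and
\[
U(h(x))=h'f(x)\qquad\text{for all }x\in\Omega.
\]
Then $h$ maps every solution in $\Omega$ to a solution of the ROS system, with no change of time. This is the definition of \citet{PPSSZ}, required for all solutions in $\Omega$ at once. A solution on a compact time interval lies in some ball, so the following theorem contains their theorem on linear systems.

\begin{theorem}\label{thm:main}
For every polynomial map $f:\R^d\to\R^d$ and every open ball $\Omega$, some IPV market with $d+2$ bidders simulates $\dot x=f(x)$ on $\Omega$. Moreover, $h(\overline\Omega)$ has a neighborhood in $(1,\infty)^{d+2}$ such that every solution satisfies
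\[
\operatorname{dist}(m(t),h(\R^d))\le e^{-t}\operatorname{dist}(m(0),h(\R^d))
\]
for as long as it stays in that neighborhood.
\end{theorem}

The proof has two parts. We find an admissible family whose field has an attracting $d$-dimensional plane of equilibria. We then show that IPV markets realize this family and its small perturbations. Put $p=d+1$, $n=p+1$ and $[p]=\{1,\dots,p\}$, and number the bidders $0,1,\dots,p$. The plane is
\[
H=\{y:\ y_0=1,\ y_1+\dots+y_p=p\}.
\]

\subsection{A plane of equilibria}

A Laurent polynomial is a polynomial in the $y_k$ and the $1/y_k$.

\begin{lemma}\label{lem:plane}
There is $\mu>0$ such that, for every sufficiently small $\eta>0$, some family $\bY$ of Laurent polynomials has the following properties.
\begin{enumerate}
\item[(a)] For $|S|\ge2$ we have $\sigma_S(Y)>0$, and $\sigma_S(Y_i)\ge(1+\mu)\sigma_S(Y)$ for all $i\notin S$.
\item[(b)] $\partial_kY(\one)=p/\eta$ for all $k$, and $\partial_kY_i(\one)=p/\eta+1$ for all $k\ne i$.
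\item[(c)] $X[\bY]$ vanishes on $H$ near $\one$.
\item[(d)] The Jacobian $J$ of $X[\bY]$ at $\one$ satisfies $z^\top Jz<0$ for all nonzero $z$ normal to $H$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:plane}. Property (c) determines every $Y_i$ from $Y$. We choose the Taylor coefficients of $Y$ one degree at a time to obtain (a), and then add a correction of high order that makes $Y_0$ a Laurent polynomial.

\subsection{From families to IPV markets}

In the next two lemmas, $\bY(\theta)$ is a family of Laurent polynomials that depends affinely on a parameter $\theta$ in a finite-dimensional vector space. It matters that the neighborhood $\cN$ does not depend on $\theta$.

\begin{lemma}\label{lem:nonlinear}
Suppose that $\bY(0)$ is admissible, and let $\delta>0$. There is a neighborhood $\cN$ of $\one$ such that, for every sufficiently small $\theta$, some IPV market with values in $(0,\delta)$ has an envelope that differs from $\bY(\theta)$ on $\cN$ by a tuple of linear functions.
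\end{lemma}

Rare high values then correct the linear terms.

\begin{lemma}\label{lem:exact}
Fix $\mu>0$ and let $\eta$ be sufficiently small in terms of $\mu$ and $n$. Suppose that $\bY(0)$ satisfies (a) and (b). There is a neighborhood $\cN$ of $\one$ such that, for every sufficiently small $\theta$, some IPV market has envelope $\bY(\theta)$ on $\cN$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:nonlinear} and~\ref{app:exact}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\mu$, $\eta$ and $\bY$ so that Lemmas~\ref{lem:plane} and~\ref{lem:exact} apply. Parametrize $H$ by $y=\one+Bx$, where $Bx=(0,x_1,\dots,x_d,-\sum_jx_j)$. For each $i\in[p]$, the variables $y_k$ with $k\in[p]\setminus\{i\}$ are affine coordinates on $H$.

Let $g$ range over polynomial fields on $\R^d$ of degree at most $\deg f$. For $i\in[p]$, write $(Bg(x))_i$ as a polynomial $\Gamma_i^g$ in these coordinates. Define $\bY(g)$ by keeping $Y$ and $Y_0$, and replacing $Y_i$ by
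\[
Y_i-y_0\,\Gamma^g_i\big((y_k/y_0)_{k\in[p]\setminus\{i\}}\big)\qquad(i\in[p]).
\]
This family of Laurent polynomials is affine in $g$. By (c), its field $X^g$ satisfies
\begin{equation}\label{eq:Xg}
X^g(\one+Bx)=Bg(x).
\end{equation}
By Lemma~\ref{lem:exact}, there is an open ball $\cN\subset(\eta,\infty)^n$ centered at $\one$ on which $X^g$ is the field of an IPV market for all small $g$.

By (d), there is $\lambda>0$ with $z^\top Jz\le-2\lambda|z|^2$ for all $z$ normal to $H$. Shrink $\cN$ so that, for small $g$, the Jacobian of $X^g$ is within $\lambda$ of $J$ in operator norm on $\cN$. Write $y\in\cN$ as $y'+z$ with $y'\in H\cap\cN$ and $z$ normal to $H$. Since $X^g(y')$ is tangent to $H$,
\begin{equation}\label{eq:attract}
z\cdot X^g(y)=z\cdot\big(X^g(y)-X^g(y')\big)\le-\lambda|z|^2.
\end{equation}

Choose $\varepsilon>0$ with $\one+\varepsilon B\overline\Omega\subset\cN$. Then choose $\rho\in(0,\lambda]$ so small that the above applies to $g(x)=\rho\varepsilon f(x/\varepsilon)$. Take the corresponding market and divide all values by $\rho$. Its ROS system is $\dot y=X^g(y)/\rho$ on $\cN$. With $h(x)=(\one+\varepsilon Bx)/\eta$, equation \eqref{eq:Xg} gives $U(h(x))=h'f(x)$, and \eqref{eq:attract} gives $\frac{d}{dt}|z|^2\le-2|z|^2$.
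\end{proof}

\subsection{Chaos and computation}\label{sec:chaos}

Because the plane attracts, the simulated behavior is visible from an open set of initial multipliers.

\begin{corollary}\label{cor:stable}
In Theorem~\ref{thm:main}, let $A\subset\Omega$ be a compact invariant set that is asymptotically stable for $f$. Then $h(A)$ is asymptotically stable for the ROS system.
\end{corollary}

\begin{proof}
Write $m=h(x)+z$ with $z$ normal to $h(\R^d)$. Near $h(A)$ we have $\dot x=f(x)+O(|z|)$, and $|z|$ decreases exponentially. By the converse Lyapunov theorem \citep{Wilson}, there is a smooth function $L\ge0$ on the basin of $A$ that has compact sublevel sets, vanishes exactly on $A$, and satisfies $\nabla L\cdot f<0$ off $A$. For each small $b>0$, the set $\{L\le b,\ |z|\le r\}$ is positively invariant once $r$ is small enough. Along an orbit in this set $z\to0$. So for each $b'\in(0,b)$, after some time $L$ decreases at a rate bounded away from zero whenever $L\ge b'$. Hence $L\to0$.
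\end{proof}

\paragraph{The Lorenz System} The Lorenz equations are quadratic in three variables and have a compact global attractor. For the classical parameters $(10,28,8/3)$, it contains a strange attractor \citep{Tucker}. By Corollary~\ref{cor:stable}, an IPV market with five bidders has an asymptotically stable affine copy of this global attractor, carrying exactly the Lorenz flow.

\paragraph{General Vector Fields} Polynomials are dense in $C^r(\overline\Omega)$ for every finite $r\ge0$. So IPV markets with $d+2$ bidders simulate every $C^r$ field with arbitrarily small $C^r$ error. This includes the class treated by \citet{AGPS}.

\paragraph{Turing Machines} \citet[Theorem~4.1]{CMP} construct a polynomial field on $\R^{18}$ that is tangent to the unit sphere and Turing complete on it. That is, for each machine, input and finite output string, there are an explicit point and open set such that the orbit of the point meets the set if and only if the machine halts with that output. Take $\Omega$ to contain the sphere. Then one fixed IPV market with twenty bidders has the same property, with points and sets transported by $h$.

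\section{The Number of Bidders}\label{sec:lower}

Neither additional items nor correlation can save a bidder in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and let $r$ be sufficiently large. For Lebesgue almost every polynomial field $f$ on $\R^d$ of degree at most $r$, no market with at most $d+1$ bidders simulates $\dot x=f(x)$ on any ball.
\end{theorem}

With $d+1$ bidders, homogeneity leaves only one free function of $d$ variables in \eqref{eq:U}, whereas a vector field consists of $d$ such functions. Appendix~\ref{app:lower} turns this count into a proof, with no smoothness assumption on the market. The count includes bidders whose multipliers are constant. Bidder $0$ in Theorem~\ref{thm:main} is one of these, and her bid could instead be regarded as an independent random reserve faced by the other $d+1$ bidders.

\begin{thebibliography}{9}
\bibitem[Afiouni and Kroer(2026)]{AK} S.~Afiouni and C.~Kroer. Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388, 2026.
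\bibitem[Anagnostides et~al.(2026)]{AGPS} I.~Anagnostides, I.~Gemp, G.~Piliouras and K.~Spendlove. Chaos in autobidding auctions. arXiv:2602.09118, 2026.
\bibitem[Balseiro and Gur(2019)]{BG} S.~Balseiro and Y.~Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. \emph{Management Science} 65, 2019.
\bibitem[Cardona et~al.(2021)]{CMP} R.~Cardona, E.~Miranda and D.~Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. arXiv:2104.04356, 2021.
\bibitem[McFadden(1981)]{McFadden} D.~McFadden. Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press, 1981.
\bibitem[Paes Leme et~al.(2024)]{PPSSZ} R.~Paes Leme, G.~Piliouras, J.~Schneider, K.~Spendlove and S.~Zuo. Complex dynamics in autobidding systems. \emph{EC}, 2024. arXiv:2406.19350.
\bibitem[Smale(1976)]{Smale} S.~Smale. On the differential equations of species in competition. \emph{Journal of Mathematical Biology} 3, 1976.
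\bibitem[Tucker(2002)]{Tucker} W.~Tucker. A rigorous ODE solver and Smale's 14th problem. \emph{Foundations of Computational Mathematics} 2, 2002.
\bibitem[Wilson(1969)]{Wilson} F.~W.~Wilson. Smoothing derivatives of functions and applications. \emph{Transactions of the AMS} 139, 1969.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:plane}}\label{app:plane}

Put $\kappa=1-\eta$ and $\xi_k=y_k-1$ for $k\in[p]$. With sums over $k\in[p]$, let
\[
P_j=\sum\xi_k^j,\qquad\nu=P_1,\qquad D=\sum\partial_k,\qquad\bar y=\frac1p\sum y_k.
\]
A smooth function $w(\xi)$ near $0$ has the homogenization $\hat w(y)=y_0\,w(y_1/y_0-1,\dots,y_p/y_0-1)$. For nonempty $T\subseteq[p]$, Euler's identity gives
\begin{equation}\label{eq:hat}
\partial_T\hat w(\one)=\partial_Tw(0),\qquad\partial_0\partial_T\hat w(\one)=-(D+|T|-1)\partial_Tw(0).
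\end{equation}
Write $K_iw$ for the restriction of $K_i\hat w$ to $y_0=1$. Again by Euler's identity,
\[
K_iw=w-(\kappa+\xi_i)\partial_iw\quad(i\in[p]),\qquad K_0w=\eta w+\kappa\sum y_k\partial_kw.
\]
Within $y_0=1$, the plane $H$ is $\nu=0$.

A function $\varphi$ on $H$ has a unique extension that is homogeneous of degree one and independent of $y_i$. For $i\in[p]$, substitute $\xi_i=-\sum_{k\ne i}\xi_k$ and homogenize. For $i=0$, take $\bar y\,\varphi(1,y_1/\bar y,\dots,y_p/\bar y)$. Let $\bY[w]$ be the family in which $Y=\hat w$ and $Y_i$ is this extension of $K_iw|_H$. It is linear in $w$ and always satisfies (c).

\paragraph{Low orders.} We first take $\eta=0$ and find a polynomial $w$ for which $\bY[w]$ is admissible. Let $\tau=(p+1)/(2p)$ and start with
\begin{equation}\label{eq:start}
w=pP_2-\frac{\nu^2}2-\frac{p-\tau}3P_3+\frac{\nu^3}{12p}.
\end{equation}
For distinct $k,l,r\in[p]$, equation \eqref{eq:hat} gives
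\[
\sigma_{kl}(Y)=1,\qquad\sigma_{0k}(Y)=p,\qquad\sigma_{klr}(Y)=\frac1{2p},\qquad\sigma_{0kl}(Y)=\frac12.
\]
For $i\in[p]$ put $Q_i=\sum_{k\ne i}\xi_k^2$. On $H$, the quadratic part of $K_iw$ is $pQ_i-\tau\xi_i^2$, and that of $K_0w$ is $(p+\tau)P_2$. The extension of $P_2$ that is independent of $y_0$ has quadratic part $\sum(y_k-\bar y)^2$. Hence, with $k,l\ne i$ in the first two formulas,
\[
\sigma_{kl}(Y_i)=2\tau>1,\qquad\sigma_{0k}(Y_i)=2p-2\tau(p-1)=p+\frac1p>p,\qquad\sigma_{kl}(Y_0)=\frac{2(p+\tau)}p>1.
\]
So the first inequality in \eqref{eq:adm} holds for $|S|\le3$, and the second for $|S|=2$.

\paragraph{Higher orders.} Let $3\le s\le p$. Suppose that the first inequality holds for $|S|\le s$ and the second for $|S|\le s-1$. Adding to $w$ a symmetric form $q$ of degree $s+1$ affects none of these. It changes $K_iw$ at order $s$ by $-\partial_iq$ for $i\in[p]$, and by $Dq$ for $i=0$. By symmetry, the changes in $\partial_SY_i(\one)$ with $|S|=s$ and $i\notin S$ are given by three linear functionals:
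\[
\alpha(q)\ \text{ if }i\ne0,\ 0\notin S;\qquad\beta(q)\ \text{ if }i\ne0,\ 0\in S;\qquad\gamma(q)\ \text{ if }i=0.
\]
If $s=p$, the first case does not occur and $\alpha$ is omitted. By \eqref{eq:hat}, we obtain $\alpha$ and $\beta$ by substituting $\xi_i=-\sum_{k\ne i}\xi_k$ in $\partial_iq$ and applying $-\partial_S$ and $D\partial_{S\setminus\{0\}}$ respectively. In particular, $\alpha$ ignores monomials divisible by a square, and $\beta$ ignores those divisible by a cube. Consider three forms.
\begin{itemize}
\item For $q=P_{s+1}$ we have $\partial_iq=(s+1)\xi_i^s$, so $\alpha(q)\ne0$.
\item For $q=P_2P_{s-1}-P_{s+1}$ we have
\[
\partial_iq=(s-1)\xi_i^{s-2}Q_i+2\xi_i\sum_{k\ne i}\xi_k^{s-1},
\]
so $\alpha(q)=0$. The second term equals the first if $s=3$, and is ignored by $\beta$ if $s\ge4$. After the substitution, $D\partial_{S\setminus\{0\}}(\xi_i^{s-2}Q_i)=2(-1)^s(s-1)!$. Thus $\beta(q)\ne0$.
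\item For $q=\nu P_s-P_{s+1}/(s+1)$ we have $\partial_iq=\sum_{k\ne i}\xi_k^s$ and $Dq=(p-1)P_s$ on $H$. So $\alpha(q)=\beta(q)=0$, while
\[
\gamma(q)=(p-1)\,\partial_S\sum_k(y_k-\bar y)^s=(p-1)\,s!\,(s-1)(-1/p)^{s-1}\ne0.
\]
\end{itemize}
This system is triangular, so the functionals can be given arbitrary values. Choose them to make the second inequality hold for $|S|=s$.

Next add multiples of $\nu^{s+1}$ and $\nu^{s-1}P_2$. Both are divisible by $\nu^2$, so no $Y_i$ changes. Let $|S|=s+1$. The first form changes $\partial_SY(\one)$ by $(s+1)!$ if $0\notin S$. The second changes it by $0$ if $0\notin S$, and by $-2\,s!$ if $0\in S$. So we can make the first inequality hold for $|S|=s+1$. After the step $s=p$, the family is admissible.

\paragraph{Linear terms and stability.} Keep this $w$. The finitely many numbers in \eqref{eq:adm} are continuous in $\eta$, so (a) holds with a fixed $\mu>0$ for all small $\eta$. Fix such an $\eta>0$, put $c=2p\kappa$ and $a=pc/\eta$, and add $a(n+\nu)$ to $w$. This adds linear functions to $\bY[w]$, so (a) is preserved. On $H$, up to $O(|\xi|^2)$, we now have
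\[
K_iw=(a+c)(p-\xi_i)\quad(i\in[p]),\qquad K_0w=(a+c)p.
\]
Thus $\partial_kY(\one)=a$, and $\partial_kY_i(\one)=a+c$ for $k\ne i$. Differentiating $K_iY-Y_i$ gives
\begin{equation}\label{eq:jac}
J=c(I-\one\one^\top)-\kappa\nabla^2Y(\one).
\end{equation}
The Hessian has zero row sums. Its off-diagonal entries are $-p$ in row and column $0$, and $-1$ elsewhere. The normal space of $H$ has the orthogonal basis $\one$, $(-p,1,\dots,1)$. These are eigenvectors of $J$, with eigenvalues $-pc$ and $c-\kappa p(p+1)=-\kappa p(p-1)$. Both are negative because $p\ge2$. After dividing $w$ by $c$, properties (a)--(d) all hold.

\paragraph{Laurent polynomials.} Every member of $\bY[w]$ is a Laurent polynomial except $Y_0$, whose denominator is a power of $\bar y$. We repair this by allowing $w$ a pole along $y_1=0$ that $K_1$ does not see on $H$.

Let $Z(y_1,\dots,y_p)$ be homogeneous of degree zero, and set $w_Z=(y_1-\eta)(Z-\nu\,\partial_1Z)$. Then
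\[
K_1w_Z=(y_1-\eta)^2\,\nu\,\partial_1^2Z,
\]
which vanishes on $H$. Also $\sum y_k\partial_kZ=0$, and $\sum y_k\partial_k\nu=p$ on $H$. It follows that $K_0w_Z$ agrees on $H$ with
\[
\mathcal LZ:=(y_1-\eta^2\bar y)Z-\kappa p\,\bar y\,(y_1-\eta\bar y)\,\partial_1Z,
\]
which is homogeneous of degree one and independent of $y_0$.

On the slice $y_2=1$, the equation $\mathcal LZ=Y_0$ is a linear ordinary differential equation in $y_1$ with parameters $y_3,\dots,y_p$. Its leading coefficient at $\one$ is $-\kappa^2p\ne0$. So it has a smooth local solution, and the degree zero extension of this solution solves the equation near $\one$. Let $N=n+1$, and let $Z$ be the Taylor polynomial of degree $N+1$ of that extension in the variables $y_k/y_1-1$, $2\le k\le p$. Then $\mathcal LZ$ is a Laurent polynomial and $\mathcal LZ-Y_0=O(|\xi|^{N+1})$.

Let $w_1$ be the Taylor polynomial of degree $N$ of $w-w_Z$ in $\xi$. Write $K_0w_1|_H$ as a polynomial $r(\xi_2,\dots,\xi_p)$. We have $r=O(|\xi|^N)$, because $K_0(w-w_Z)=Y_0-\mathcal LZ$ on $H$. Define
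\[
w^*=w_Z+w_1-\frac{\nu r}{\kappa p}.
\]
Since $K_0(\nu r)=\kappa pr$ on $H$, the member $Y_0$ of $\bY[w^*]$ is $\mathcal LZ$. The restriction $K_1w^*|_H$ is a polynomial, so $Y_1$ is a Laurent polynomial. So are $Y$ and $Y_2,\dots,Y_p$, because $w^*$ is a polynomial in $y_1,\dots,y_p$ and $1/y_1$, and $y_1$ is not eliminated in forming them. Finally $w^*-w=O(|\xi|^{N+1})$, so $\bY[w^*]$ and $\bY[w]$ have the same derivatives of order at most $n$ at $\one$. Hence $\bY[w^*]$ satisfies (a)--(d). \qed

\subsection{Proof of Lemma~\ref{lem:nonlinear}}\label{app:nonlinear}

Use the coordinates $u_k=\log y_k$. Let $F_k$ and $\phi_k$ be the distribution function and density of $\log v_k$. For a set $Q$ of bidders,
\begin{equation}\label{eq:WQ}
W^Q(u):=\E\max_{k\in Q}e^{u_k}v_k=\int_\R e^s\Big(1-\prod_{k\in Q}F_k(s-u_k)\Big)ds.
\end{equation}
The envelope consists of the $W^Q$ for which $Q$ omits at most one bidder. Put $\Delta_S=(-1)^{|S|-1}\prod_{k\in S}\partial/\partial u_k$, so that $\Delta_SY$ equals $\sigma_S(Y)$ at $u=0$. For nonempty $S\subseteq Q$,
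\begin{equation}\label{eq:Delta}
\Delta_SW^Q=\int_\R e^s\prod_{k\in S}\phi_k(s-u_k)\prod_{k\in Q\setminus S}F_k(s-u_k)\,ds.
\end{equation}
From now on the sets $S$ and $T$ have at least two elements. For a family $\bY$ and a point $t\in(0,1)^n$, define vectors with $1+n-|S|$ entries by
\[
\Delta_S\bY=\big(\Delta_SY,(\Delta_SY_i)_{i\notin S}\big),\qquad z_S(t)=\Big(\prod_{k\notin S}t_k\Big)\big(1,(1/t_i)_{i\notin S}\big).
\]

\paragraph{Anchors.} We find points $t^0,\dots,t^n\in(0,1)^n$, strictly decreasing in every coordinate, such that for every $S$ the cone
\[
C_S=\Big\{\sum_j\lambda_jz_S(t^j):\ \text{all }\lambda_j>0\Big\}
\]
is open and contains the value of $\Delta_S\bY(0)$ at $u=0$.

At $\theta=0$, let $\rho^S_i=\sigma_S(Y_i)/\sigma_S(Y)$ for $i\notin S$ and $\rho^S_i=2$ for $i\in S$. By admissibility, some $b>1$ is smaller than all these numbers. Consider the simplex with vertices $r^j=b\one+\sum_{i<j}\Lambda^{i+1}e_i$ for $0\le j\le n$. Its interior consists of the points $\rho$ with
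\[
1>\frac{\rho_0-b}{\Lambda}>\frac{\rho_1-b}{\Lambda^2}>\dots>\frac{\rho_{n-1}-b}{\Lambda^n}>0.
\]
For large $\Lambda$ this includes every $\rho^S$. It still does after we add $j\varepsilon\one$ to $r^j$ for a small $\varepsilon>0$, which makes the vertices strictly increasing. Put $t^j_k=1/r^j_k$. The vectors $(1,r^j)$ form a basis, in which $(1,\rho^S)$ has positive coefficients. Deleting the coordinates in $S$ proves the claim.

Fix a compact interval $I\subset(-\infty,\log\delta)$ and a continuous curve $t:I\to(0,1)^n$, strictly increasing in every coordinate, that takes the values $t^j$ at interior points of $I$. We call these points \emph{anchors}.

\paragraph{Blocks.} A block for $S$ is a piece of the densities of the bidders in $S$. It has a \emph{site} $s_0$ and a \emph{window} $[s_0-\ell,s_0+\ell]$, which lies in the interior of $I$ and contains no anchor. It also has a \emph{pivot} $o\in S$, an \emph{amplitude} $\lambda>0$, a \emph{width} $\omega>0$, and, for each $k\in S\setminus\{o\}$, a univariate exponential polynomial $g_k$ with $g_k(0)>0$. Here an \emph{exponential polynomial} in variables $u_k$ is a real polynomial in the $u_k$ and $e^{\pm u_k}$.

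Fix a smooth probability density $\psi$ supported in $[-1,1]$. Fix smooth functions $\chi_k\ge0$ that equal one on $[-2k-2,2k+2]$ and vanish outside $[-2k-3,2k+3]$. With $A=\omega^{-1/(2n)}$, the densities in the window are
\[
\phi_o(s_0+s)=\lambda A^{1-|S|}e^{-s_0-s}\,\frac{\psi(s/\omega)}\omega,\qquad
\phi_k(s_0+s)=A\,\chi_k(s/\omega)\,g_k(s)\quad(k\in S\setminus\{o\}),
\]
and $\phi_k=0$ for $k\notin S$. We require these functions to be nonnegative, supported in the interior of the window, and of mass less than $t_k(s_0+\ell)-t_k(s_0)$. For bounded $\lambda$ this holds once $\omega$ is small, since the masses are $O(1/A)$ and $O(\omega A)$.

Any finite collection of blocks with disjoint windows can be completed to an IPV market with values in $(0,\delta)$. In each component of the complement of the windows in $I$, give every bidder one smooth bump, with pairwise disjoint compact supports. Choose the masses of the bumps so that $F_k=t_k(s_0)$ at the left end of each window and each total mass is one. These masses are positive by the requirement above. When amplitudes vary slightly, we keep all supports fixed. The completed market has the following three properties, on a neighborhood of $u=0$ that does not depend on the amplitudes.

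\medskip\noindent\emph{(1) Every $W^Q$ is an exponential polynomial.} For bidder $k$, mark the supports of her bumps and pivot densities, and the intervals $s_0\pm[(2k+2)\omega,(2k+3)\omega]$ in her other blocks. All marked intervals are disjoint. On each component of the complement of her own marked intervals, $F_k$ is an exponential polynomial. Cut the integral \eqref{eq:WQ} at unmarked points, into two tails and bounded pieces that each contain one marked interval. The tails are constant for small $u$.

Consider a piece $[\alpha,\beta]$ whose marked interval belongs to $k$. Every $F_l$ with $l\ne k$ is an exponential polynomial near this piece, which settles the case $k\notin Q$. If $k\in Q$, shift $s$ by $u_k$ and expand. The piece becomes a constant plus finitely many terms
\[
b(u)\int_{\alpha-u_k}^{\beta-u_k}a(s)F_k(s)\,ds
\]
with $a$ and $b$ exponential polynomials. The derivative of the last integral in $u_k$ is an exponential polynomial, because $F_k$ is one near each endpoint. So the integral is one too.

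\medskip\noindent\emph{(2) The blocks contribute separately to $\Delta_T\bW$.} Two densities overlap only inside a window. By \eqref{eq:Delta}, $\Delta_T\bW$ is therefore a sum over the blocks for sets $S\supseteq T$. Inside a window, $F_k$ is $t_k(s_0)$ plus the integral of the block's own density. So each term depends only on its own block, and is affine in that block's amplitude. For $T=S$, put $x_k=u_o-u_k$ and substitute $s=s_0+u_o+\omega r$. When $\|u\|_\infty<\omega/2$ all the cutoffs equal one, and the term is
\begin{equation}\label{eq:block}
\lambda e^{u_o}\,z_S(t(s_0))\int\psi(r)\prod_{k\in S\setminus\{o\}}g_k(x_k+\omega r)\,dr.
\end{equation}

\medskip\noindent\emph{(3) For $T\subsetneq S$, the term of a block for $S$ at $u=0$ tends to zero with $\omega$, uniformly for bounded $\lambda$.} Bound the distribution functions in \eqref{eq:Delta} by one. The term is $O(A^{|T|-|S|})$ if $o\in T$, and $O(\omega A^{|T|})=O(\omega^{1/2})$ otherwise.

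\paragraph{Cancellation.} Start with no blocks, and process the sets $S$ in order of nonincreasing size. The amplitudes will be affine in $\theta$ and positive at $\theta=0$. All other block data will be independent of $\theta$. For small $\theta$, let $\bW(\theta)$ be the envelope of the completed market, and put $\bR(\theta)=\bY(\theta)-\bW(\theta)$. We maintain two conditions:
\begin{enumerate}
\item[(i)] for processed $T$, $\Delta_T\bR(\theta)$ vanishes on a fixed neighborhood of $u=0$ for all small $\theta$;
\item[(ii)] for unprocessed $T$, the value of $\Delta_T\bR(0)$ at $u=0$ lies in $C_T$.
\end{enumerate}
They hold initially, by (2) and the choice of anchors.

Let $S$ be the next set and pick $o\in S$. Condition (i) for the sets $S\cup\{l\}$ shows that $\Delta_S\bR(\theta)$ depends only on the $u_k$ with $k\in S$. (The entry indexed by $l$ is independent of $u_l$ by definition.) By homogeneity,
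\[
\Delta_S\bR(\theta)=e^{u_o}G_\theta(x),\qquad x=(u_o-u_k)_{k\in S\setminus\{o\}}.
\]
By (1) and (2), $G_\theta$ is a vector of exponential polynomials and is affine in $\theta$. So for some $M$ all the $G_\theta$ lie in the finite-dimensional, translation-invariant space
\[
\cV=E^{\otimes(|S|-1)}\otimes\R^{1+n-|S|},\qquad E=\operatorname{span}\{s^ae^{bs}:\ a,b\in\mathbb Z,\ 0\le a\le M,\ |b|\le M\}.
\]
Call $z_S(t^j)\prod_kg_k(x_k)$ \emph{elementary} if $g_k\in E$ and $g_k(0)>0$ for all $k$.

We claim that $G_0$ is interior to the convex cone generated by the elementary functions. The closure of this cone contains every product as above in which each $g_k$ either is the constant $1$ or vanishes at $0$. If at least one factor vanishes at $0$, it contains the product with both signs. Such products span $\{G\in\cV:G(0)=0\}$. The closure also contains the constants in $C_S$. It therefore contains the open set $\{G:G(0)\in C_S\}$, which contains $G_0$ by (ii). A convex set in finite dimensions has the same interior as its closure, so the claim follows.

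Subtract from $G_0$ a small positive multiple of the sum of finitely many elementary functions that span $\cV$. The result stays in the cone. Thus $G_0$ is a \emph{strictly positive combination of a finite spanning list} of elementary functions. This property survives small perturbations of the list within $\cV$, with only small changes in the coefficients.

We perturb twice. First, give each member of the list its own site $s_0$ close to its anchor, and replace $z_S(t^j)$ by $z_S(t(s_0))$. The existing windows are closed and avoid the anchors, so we can choose the new sites and windows to keep all windows disjoint and free of anchors. Second, replace each product $\prod g_k(x_k)$ by the integral in \eqref{eq:block}. The result lies in $\cV$ by translation invariance, and the change tends to zero with $\omega$.

For small $\omega$, the perturbed list therefore spans $\cV$ and represents $G_0$ with bounded positive coefficients. Add the corresponding blocks, with these coefficients as amplitudes. By (3) and the openness of the cones, we can fix $\omega$ so small that (ii) persists for the sets still unprocessed. Since the list spans $\cV$, the amplitudes extend to affine functions of $\theta$ that represent $G_\theta$. The blocks remain valid for small $\theta$, and \eqref{eq:block} gives (i) for $S$. No previously processed set is contained in $S$, so (i) persists for those sets by (2).

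After finitely many steps, all mixed second derivatives of $\bR(\theta)$ vanish on a fixed box around $\one$. For each member $R$, the derivative $\partial R/\partial y_k$ then depends only on $y_k$. It is also homogeneous of degree zero, so it is constant. By Euler's identity, $R$ is linear. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

\paragraph{High values.} Let $L=n(n-1)$, and let $o(0),\dots,o(L)$ be a closed Euler tour of the complete directed graph on the bidders. Each ordered pair of distinct bidders occurs exactly once as $(o(j-1),o(j))$. Put $q_j=\varepsilon^{L+1-j}$, where $\varepsilon>0$ is defined by $q_0^{-2}=p/\eta$. Thus $\varepsilon\to0$ as $\eta\to0$.

Let $\zeta=(\zeta'_0,\dots,\zeta'_p,\zeta_1,\dots,\zeta_L)$ range over the cube $\|\zeta-\one\|_\infty\le1/(4n)$. Define independent values with the following atoms.
\begin{center}
\begin{tabular}{c|c|c|c}
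atom & owner & probability & value\\ \hline
$k'$ \ $(0\le k\le p)$ & $k$ & $(k+1)q_0^3$ & $\zeta'_kq_0^{-5}/(k+1)$\\
$0$ & $o(0)$ & $q_0$ & $q_0^{-2}$\\
$j$ \ $(1\le j\le L)$ & $o(j)$ & $q_j$ & $\zeta_j/(q_{j-1}q_j)$
\end{tabular}
\end{center}
With the remaining probability $\pi_k=1-O(\varepsilon)$, bidder $k$ has value zero. For small $\varepsilon$ the listed values exceed $2$ and decrease in the order $0',\dots,p',0,\dots,L$, with consecutive ratios bounded away from one uniformly in $\zeta$. So the envelope $\bW^{\rm hi}$ is linear on a fixed neighborhood of $\one$. Its coefficients are determined by
\[
a_k=\partial_kW^{\rm hi}=\E[v_k;\ k\text{ first}],\qquad
c_{ik}=\partial_k(W^{\rm hi}_i-W^{\rm hi})=\E[v_k;\ i\text{ first},\ k\text{ second}],
\]
where $i\ne k$. These numbers are affine in $\zeta$.

Atom $k'$ contributes $\zeta'_kq_0^{-2}(1-O(\varepsilon))$ to $a_k$, and the other atoms contribute $O(1/q_0)$. Now consider $c_{ik}$. An atom of $i$ above an atom of $k$ contributes the lower value, times the two probabilities, times $1-O(\varepsilon)$. For the pair $(j-1,j)$ this is $\zeta_j+O(\varepsilon)$. For any other pair with lower atom $j\ge1$ it is $O(\varepsilon)$, since the upper atom has probability $O(\varepsilon q_{j-1})$. For all remaining pairs it is $O(q_0^{-2}q_0^3)$. Hence
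\[
q_0^2a_k=\zeta'_k+O(\varepsilon),\qquad c_{o(j-1),o(j)}=\zeta_j+O(\varepsilon).
\]
This affine map of $\zeta$ tends to the identity. So for small $\eta$, the first derivatives of $\bW^{\rm hi}$ cover a neighborhood of the values in (b) as $\zeta$ varies. Take $\eta$ small enough that also $\pi_k(1+\mu)>1$ for all $k$. Choose $\delta\in(0,1)$ so that the neighborhood contains all vectors within $2\delta$ of the values in (b) in the maximum norm.

Replace each listed atom by a narrow smooth bump with the same mass and mean. Near $\one$ this preserves the order of the bids, and hence $\bW^{\rm hi}$.

\paragraph{Low values.} Let $\Pi=\prod_k\pi_k$. The family $\big(Y(\theta)/\Pi,\,(\pi_iY_i(\theta)/\Pi)_i\big)$ is admissible at $\theta=0$, by (a) and $\pi_i(1+\mu)>1$. For small $\theta$, Lemma~\ref{lem:nonlinear} realizes it up to linear functions by an IPV market with values in $(0,\delta)$. Call its envelope $\bW^{\rm lo}$.

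Whenever bidder $k$ would have had value zero, let her draw instead from her distribution in this low market, independently of everything else. The result is an IPV market. Near $\one$, a low bid is the highest in a set of bidders only if everyone in the set draws a low value. So on a neighborhood independent of $\theta$ and $\zeta$, the envelope is
\[
\bW=\bW^{\rm hi}+\Big(\Pi\,W^{\rm lo},\ \big((\Pi/\pi_i)W^{\rm lo}_i\big)_i\Big).
\]
The second summand differs from $\bY(\theta)$ by linear functions. It does not depend on $\zeta$, and its first derivatives lie in $[0,\delta]$. For small $\theta$ we can therefore choose $\zeta$ so that $\bW$ and $\bY(\theta)$ have the same first derivatives at $\one$. Their difference is linear, so it is zero. \qed

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a market with $n\le d+1$ bidders simulates $f$ on $\Omega$ through $h$.

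First suppose that $h(x_0)=0$ for some $x_0\in\R^d$. Scaling all multipliers by $\lambda$ preserves the allocation and scales the payments by $\lambda$, so $U(\lambda m)$ is affine in $\lambda$. For each $x\in\Omega$, it follows that $f(x_0+\lambda(x-x_0))$ is affine in $\lambda$ near $1$. Expanding $f$ in homogeneous parts about $x_0$ gives $\deg f\le1$. Such fields form a null set.

Otherwise $n=d+1$ and $h(\R^d)=\{\ell=1\}$ for a linear form $\ell(m)=\sum_i\ell_im_i$. On the open cone over $h(\Omega)$, the function $\tilde U_i(m)=\ell(m)U_i(m/\ell(m))$ is smooth, because $f$ is. By \eqref{eq:U},
\begin{equation}\label{eq:cone}
\tilde U_i=W-(m_i-\ell)V_i-W_i.
\end{equation}
The convex function $W$ is locally Lipschitz, and $V=\nabla W$ almost everywhere. Differentiating in $m_i$ gives, in the sense of distributions,
\[
(m_i-\ell)\,\partial_i^2W-\ell_i\,\partial_iW=-\partial_i\tilde U_i.
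\]
Multiply by $m_i-\ell$, sum over $i$, and add the homogeneity identity $\sum_{i,k}m_im_k\partial_i\partial_kW=0$. This gives a linear second order equation for $W$ with smooth coefficients, a smooth right side, and principal symbol
\[
\sum_i(m_i-\ell)^2\xi_i^2+(m\cdot\xi)^2.
\]
At most one of the linear forms $m_i-\ell$ is identically zero. Choose $x^*\in\Omega$ so that none of the others vanishes at $m^*=h(x^*)$. All coordinates of $m^*$ are positive, so the symbol is positive definite there. By interior elliptic regularity, $W$ is smooth near $m^*$. Hence $V=\nabla W$ there, and \eqref{eq:cone} shows that each $W_i$ is smooth there too.

By homogeneity, $W$ is determined by a function of $d$ ratios of multipliers, and each $W_i$ by a function of $d-1$ ratios. The polynomial $f$ is determined by its derivatives of order at most $r$ at $x^*$. By \eqref{eq:U}, these depend smoothly on $h$, on $x^*$, on the derivatives of order at most $r+1$ of the first function, and on the derivatives of order at most $r$ of the other $d+1$ functions. So $f$ lies in the image of a fixed smooth map from an open set of dimension
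\[
(d+1)^2+d+\binom{r+1+d}{d}+(d+1)\binom{r+d-1}{d-1}=(1+o(1))\frac{r^d}{d!}\qquad(r\to\infty).
\]
The space of fields of degree at most $r$ has dimension $d\binom{r+d}{d}=(d+o(1))r^d/d!$. For $d\ge2$ and large $r$ this is greater, so the image has measure zero.
\end{proof}

\end{document}
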